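\documentclass[a4paper,10pt]{article}

\usepackage[utf8]{inputenc}
\usepackage{amsthm,amsmath,amssymb,dsfont}
\usepackage{enumerate}
\usepackage[margin=30mm]{geometry}
\usepackage[hidelinks]{hyperref}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\PP}{\mathcal{P}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ind}{\mathds{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\cov}{Cov}
\DeclareMathOperator{\var}{Var}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\med}{median}

\title{Optimal Median-of-Means Bounds for $\alpha$-Mixing Sequences\\ in Every Dimension}
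\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Lovas and Tukora recently proved a deviation bound for the median-of-means (MoM) estimator of the mean of a real $\alpha$-mixing sequence with a finite moment of order $r>1$. We improve this bound to a minimax optimal one and extend it to random vectors. Above an explicit sample size, the smallest Euclidean error attainable in $\R^d$ with probability $1-p$ is of order $\Phi((d+\log(1/p))/n)$, where $\Phi$ is given explicitly in terms of $r$ and the mixing rate. For $\alpha(k)\asymp k^{-a}$, the function $\Phi$ is a power with exponent $\min\{\frac12,\frac{a}{a+1}(1-\frac1r)\}$, with a logarithmic factor in the boundary case. On the real line, the ordinary MoM estimator attains this error for every mixing rate. In high dimension, a median of multiscale clipped means attains it whenever $\sum_k\alpha(k)/k<\infty$. This condition is sharp: it is necessary and sufficient for a sample of size $O(d)$ to achieve a fixed accuracy. Both estimators tolerate adversarial corruption of a fixed fraction of the groups into which the sample is divided.
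\end{abstract}

\section{Introduction}\label{sec:intro}

The idea of taking a median of several averages in order to raise the confidence of an estimate goes back to Nemirovsky and Yudin~\cite{NY}. For independent real observations with a moment of order $r\in(1,2]$, the resulting \emph{median-of-means} estimator has an error of order $(\log(1/p)/n)^{1-1/r}$ with probability $1-p$, and no estimator does better~\cite{DLLO}. For independent vectors in $\R^d$ with bounded covariance, Lugosi and Mendelson~\cite{LM1} showed that the dimension and the confidence can be made to contribute additively, through $d+\log(1/p)$. Cherapanamjeri, Tripuraneni, Bartlett and Jordan~\cite{CTBJ} found the optimal rate for vectors when $r<2$.

Beyond independence, Lerasle and Oliveira~\cite{LO} treated $\beta$- and $\phi$-mixing data by coupling. More recently, Mulumudi et al.~\cite{MMAR} gave upper and lower bounds, matching up to logarithms, for learning with the Conditional Value-at-Risk under stretched-exponential $\beta$-mixing. Xu et al.~\cite{XGLK} obtained max-norm bounds, optimal up to a factor $\log n$, under exponentially decaying functional dependence.

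The closest work is that of Lovas and Tukora~\cite{LT}. They consider $n=KB$ identically distributed real observations with a moment of order $r>1$ and strong mixing coefficients of order $k^{-a}$, $a\ne1$. Their main result~\cite[Theorem~2.4]{LT} bounds the probability that the median of $K$ block means misses the mean by $\delta$, provided that the block size satisfies
\begin{equation}\label{eq:LT}
	B>C\delta^{-1/b},\qquad b=\tfrac12\min(a,1)\bigl(1-\tfrac1r\bigr).
\end{equation}
For fixed $B$ and $a>1$ the bound is $O(n^{-a}\log^an)$. The exponent $b$ stays below $1/2$, however fast the mixing and however large $r$. The uniform version~\cite[Theorem~2.6]{LT} can be applied to vectors, but it requires a single block mean to be accurate in all directions at once. The required sample size then grows at least like the product $d\log(1/p)$.

\smallskip
We now fix the setting. For two $\sigma$-algebras, let $\alpha(\G,\HH)$ be the supremum of $|\P(A\cap A')-\P(A)\P(A')|$ over $A\in\G$ and $A'\in\HH$. For random vectors $X_1,\ldots,X_n$ and $k\ge1$, put
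\[
\alpha^X(k):=\sup_i\alpha\bigl(\sigma(X_j:j\le i),\,\sigma(X_j:j\ge i+k)\bigr).
\]
A \emph{mixing rate} is a nonincreasing sequence $\alpha(k)\in[0,\frac14]$, $k\ge1$, tending to zero. No regularity is assumed. Throughout the paper we fix a mixing rate, $1<r<\infty$ and $\sigma>0$. Let $\PP_{n,d}$ be the class of laws of identically distributed sequences $X_1,\ldots,X_n$ in $\R^d$, with mean denoted by $\mu$, such that
\[
\alpha^X(k)\le\alpha(k)\quad(k\ge1),\qquad \sup_{|v|=1}\E|\ip{v}{X_1-\mu}|^r\le\sigma^r,
\]
where $|\cdot|$ is the Euclidean norm. The \emph{minimax error} $\delta^*(n,d,p)$ is the infimum of those $\delta$ for which some estimator $\hat\mu$ satisfies $\P(|\hat\mu-\mu|>\delta)\le p$ under every law in $\PP_{n,d}$.

Our results are expressed through two functions of the mixing rate. Let $\tau(u):=\min\{k\ge1:\alpha(k)\le u\}$ and $\tau_j:=\tau(2^{-j})$. The accuracy is described by
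\begin{equation}\label{eq:Phi}
	\Phi(x):=\bigl\|(\phi_j(x))_{j\ge0}\bigr\|_{\ell^s},\qquad
	\phi_j(x):=2^{-j(1-1/r)}\min\bigl\{1,\sqrt{2^j\tau_jx}\bigr\},\qquad
	\frac1s=\Bigl(\frac12-\frac1r\Bigr)_+ .
\end{equation}
This function is nondecreasing and bounded, tends to $0$ as $x\to0$, and satisfies $\Phi(\lambda x)\le\sqrt\lambda\,\Phi(x)$ for $\lambda\ge1$. The sample size that we require for confidence $1-e^{-t}$ is described by
\begin{equation}\label{eq:N}
	N(t):=\sum_{i\ge0:\,2^i\le t}2^i\,\tau\bigl(e^{-t/2^i}\bigr)\ \ge\ \max\{t/2,\tau(e^{-t})\},\qquad t\ge1.
\end{equation}

\smallskip
We prove the following.
\begin{itemize}
	\item For every mixing rate, the scalar MoM estimator has accuracy $C\sigma\Phi(1/B)$ (Theorem~\ref{thm:main}). Under polynomial mixing, this replaces $b$ in~\eqref{eq:LT} by the strictly larger exponent
	\[
	b^*=\min\Bigl\{\frac12,\ \frac a{a+1}\Bigl(1-\frac1r\Bigr)\Bigr\},
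	\]
	with a logarithmic correction when the two terms coincide. The deviation probability is $O(e^{-cK}+n^{-a})$, uniformly in $K$ and $B$ (Corollary~\ref{cor:specmix}).

	\item For vectors we introduce a median of clipped means (Theorem~\ref{thm:vector}), and we prove a matching lower bound for all estimators. Together they give
	\begin{equation}\label{eq:minimax}
		c_r\,\sigma\,\Phi\Bigl(\frac{d+\log(1/p)}n\Bigr)\le\delta^*(n,d,p)\le C\sigma\,\Phi\Bigl(\frac{d+\log(1/p)}n\Bigr)
	\end{equation}
	for $p\le1/e$, whenever $\sum_k\alpha(k)/k<\infty$, $n\ge CN(\log(C/p))$ and $n\ge C_\alpha d$ (Corollary~\ref{cor:upper}, Theorem~\ref{thm:lower}). Here $C$ is absolute, $c_r$ depends only on $r$, and $C_\alpha$ only on the mixing rate.

	\item The condition $\sum_k\alpha(k)/k<\infty$ holds if and only if a fixed accuracy can be reached with $O(d)$ observations (Corollary~\ref{cor:iff}). It is not needed in~\eqref{eq:minimax} when $d\le\log(1/p)$, and in particular not when $d=1$.
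\end{itemize}

For independent data, $\Phi(x)\asymp x^{\min\{1/2,1-1/r\}}$ on $(0,1]$, and~\eqref{eq:minimax} reduces to the rates known from~\cite{LM1,CTBJ}. The difficulty in extending them is that $\alpha$-mixing, unlike $\beta$-mixing, does not allow distant blocks to be replaced by independent copies at a small cost in total variation. We use no coupling. The main new device is to clip averages at every dyadic time scale, so that dimension-free covariance inequalities suffice.

\section{Main results}\label{sec:main}

In this section the law of $X_1,\ldots,X_n$ belongs to $\PP_{n,d}$. We use three covariance inequalities. Let $\alpha_0=\alpha(\sigma(U),\sigma(V))$. If $U$ and $V$ take values in intervals of lengths $u$ and $u'$, then integrating the definition of $\alpha_0$ over level sets gives
\begin{equation}\label{eq:cov1}
	|\cov(U,V)|\le uu'\alpha_0.
\end{equation}
With $Q_U(u)=\inf\{y\ge0:\P(|U|>y)\le u\}$, Rio's inequality~\cite[Theorem~1.1]{Rio} gives, for bounded real variables,
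\begin{equation}\label{eq:cov2}
	|\cov(U,V)|\le4\int_0^{\alpha_0}Q_U(u)Q_V(u)\,du.
\end{equation}
If $U$ and $V$ take values in the unit ball of a Euclidean space, then
\begin{equation}\label{eq:cov3}
	\bigl|\E\ip UV-\ip{\E U}{\E V}\bigr|\le8\alpha_0.
\end{equation}
An inequality of this form is due to Dehling and Philipp~\cite{DP}. To obtain~\eqref{eq:cov3}, we may assume that $U$ and $V$ take finitely many values $u_i$ and $v_j$. The left-hand side is then $|\sum a_{ij}\ip{u_i}{v_j}|$ with $a_{ij}=\cov(\ind_{\{U=u_i\}},\ind_{\{V=v_j\}})$. If the vectors are replaced by signs, this sum is at most $4\alpha_0$ by~\eqref{eq:cov1}. By Grothendieck's inequality, passing from signs to vectors in the unit ball costs a factor smaller than $2$; see~\cite{Kri}.

\smallskip
When $n=Km$, we call $X_{(l-1)m+1},\ldots,X_{lm}$ the $l$-th \emph{group}. Our first lemma is an auxiliary tail bound. Its proof is the bisection argument of Merlev\`ede, Peligrad and Rio~\cite[Lemma~10]{MPR}, written out for a general rate and uniformly in $m$.

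\begin{lemma}\label{lem:tail}
	Let $n=Km$, and let $Z_l\in[0,1]$ be a measurable function of the $l$-th group. If $t\ge1$, $K\ge250t$ and $n\ge250N(t)$, then, with $c_0=10^{-7}$,
	\[
	\P\Bigl(\frac1K\sum_{l=1}^K(Z_l-\E Z_l)\ge\frac1{64}\Bigr)\le2e^{-c_0t}.
	\]
\end{lemma}
\begin{proof}
	We may assume $t\ge20$, since otherwise the bound exceeds one. Put $\eps=10^{-4}$, $\lambda=\eps t/K$, $t_i=2^{-i}t$ and $k_i=\lceil2^{-i}K\rceil$, and choose the integer $h\ge0$ with $20\le t_h<40$. Then $2^h\le t/20$, and $\lambda k_i\le2\eps t_i$ for $i\le h$. For an interval $I\subseteq\{1,\ldots,K\}$ write $S_I=\sum_{l\in I}(Z_l-\E Z_l)$, and let
	\[
	\Lambda_i:=\max_{|I|\le k_i}\log\E e^{\lambda S_I}\ge0.
	\]
	Hoeffding's lemma gives $\Lambda_h\le(\lambda k_h)^2/8\le\eps^2t_h^2/2$, so that $2^h\Lambda_h\le20\eps^2t$.

	Let $i<h$ and $|I|\le k_i$. Split $I$ into two intervals with at most $k_{i+1}$ elements each. From the left one delete the last $g_i=\lceil\tau(e^{-t_i})/m\rceil$ elements, or all of them if there are fewer. The deleted terms contribute at most $g_i$ to $S_I$, and the mixing coefficient between the two remaining sums is at most $e^{-t_i}$. By~\eqref{eq:cov1},
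	\[
	e^{\Lambda_i}\le e^{\lambda g_i}\bigl(e^{2\Lambda_{i+1}}+e^{\lambda k_i-t_i}\bigr),
	\qquad\text{hence}\qquad
	\Lambda_i\le2\Lambda_{i+1}+\lambda g_i+e^{-t_i/2}.
	\]
	Iterating, and using $t_i\ge40$ for $i<h$, we obtain
	\[
	\Lambda_0\le20\eps^2t+\lambda\Bigl(2^h+\frac{N(t)}m\Bigr)+2^he^{-20}
	\le\eps t\Bigl(\frac1{500}+\frac1{5000}+\frac1{250}+\frac{e^{-20}}{20\eps}\Bigr)\le\frac{\eps t}{128}.
	\]
	By Markov's inequality, the probability in question is at most $e^{\Lambda_0-\eps t/64}\le e^{-\eps t/128}$.
\end{proof}

The next lemma takes the place of~\cite[Lemma~2.2]{LT}. As in Rio's work~\cite{Rio95,Rio}, the truncation level is matched to the mixing time.

\begin{lemma}[Single-block bound]\label{lem:block}
	Let $Y$ be the average of $B$ consecutive observations, and let $\gamma\ge21\sigma\Phi(1/B)$. Then
	\[
	\sup_{|v|=1}\E|\ip v{Y-\mu}|\le\gamma\qquad\text{and}\qquad\E|Y-\mu|\le2\gamma\sqrt d.
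	\]
\end{lemma}
\begin{proof}
	Number the observations of the block from $1$ to $B$, fix a unit vector $v$, and put $\xi_i=\ip v{X_i-\mu}/\sigma$. The function $Q=Q_{\xi_1}$ satisfies $\int_0^1Q^r\le1$. We write $\phi_j$ and $\Phi$ for the values at $x=1/B$.

	Let $j_0$ be the largest $j\ge0$ with $2^j\tau_j\le B$; it exists because $\tau_0=1$. Set $u_0=2^{-j_0}$, $q=\tau_{j_0}$ and $M=u_0^{-1/r}$. Since $\phi_{j_0+1}=(u_0/2)^{1-1/r}$, we have $u_0M\le2\Phi$. The truncated variables $\bar\xi_i=\xi_i\ind_{\{|\xi_i|\le M\}}$ satisfy $\E|\xi_i-\bar\xi_i|\le M^{1-r}=u_0M$.

	Cut the block into consecutive pieces of lengths $q_1,q_2,\ldots$, all equal to $q$ except for a possibly shorter last one. Let $U_l$ be the sum of $\bar\xi_i-\E\bar\xi_i$ over the $l$-th piece. Let $\F_l$ be generated by the first $l$ pieces, and trivial for $l\le0$. Applying~\eqref{eq:cov1} to $U_l$ and the sign of $\E[U_l\mid\F_{l-2}]$ gives
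	\[
	\E\bigl|\E[U_l\mid\F_{l-2}]\bigr|\le4q_lM\alpha(q)\le4q_lu_0M.
	\]
	The variables $U_l-\E[U_l\mid\F_{l-2}]$ with odd $l$ are orthogonal, and so are those with even $l$. Therefore
	\begin{equation}\label{eq:L1}
		\E\Bigl|\frac1B\sum_{i=1}^B\xi_i\Bigr|\le6u_0M+\Bigl(\frac2{B^2}\sum_l\E U_l^2\Bigr)^{1/2}.
	\end{equation}
	Exactly $\tau(u)-1$ lags $k\ge1$ satisfy $\alpha(k)>u$, so~\eqref{eq:cov2} yields
	\[
	\E U_l^2\le8q_l\int_0^1\min\{\tau(u),q\}\min\{Q(u),M\}^2\,du.
	\]
	We split the integral at the points $2^{-j}$, $j\le j_0$. For these $j$ we have $\phi_j^2=2^{-j(1-2/r)}\tau_j/B$. With $y_j=2^{-j/r}Q(2^{-j})$, it follows that
	\[
	\frac1{8B^2}\sum_l\E U_l^2\le\frac{u_0qM^2}B+\sum_{j=1}^{j_0}\frac{2^{-j}\tau_jQ(2^{-j})^2}B=\phi_{j_0}^2+\sum_{j=1}^{j_0}\phi_j^2y_j^2.
	\]
	As $Q$ is nonincreasing, $\sum_jy_j^r\le2\int_0^1Q^r\le2$. The last sum is at most $\Phi^2\|y\|_{\ell^r}^2\le4\Phi^2$, by H\"older's inequality if $r>2$ and by $\|y\|_{\ell^2}\le\|y\|_{\ell^r}$ if $r\le2$. Thus the right-hand side of~\eqref{eq:L1} is at most $(12+\sqrt{80})\Phi\le21\Phi$.

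	Finally, if $G$ is an independent standard Gaussian vector, then $\E|Y-\mu|=\sqrt{\pi/2}\,\E|\ip G{Y-\mu}|\le\sqrt{\pi/2}\,\gamma\,\E|G|\le2\gamma\sqrt d$.
\end{proof}

We now count the deviating groups, in all directions simultaneously. The Gaussian smoothing in Step~1 follows the PAC-Bayesian method of Catoni and Giulini~\cite{CG}, which Minasyan and Zhivotovskiy~\cite{MZ} applied to directional medians. It is suitable here because it only needs a tail bound in one fixed direction.

\begin{lemma}\label{lem:count}
	There is an absolute constant $C_1$ with the following property. Let $n=Km$, $t\ge1$, $K\ge C_1t$ and $n\ge C_1N(t)$. Let $\rho>0$, and let $\xi_l\in\R^d$ be a measurable function of the $l$-th group such that
	\[
	\sup_{|v|=1}\P(\ip v{\xi_l}>\rho)\le\frac1{100},\qquad\P(|\xi_l|>\rho\sqrt t)\le\frac1{100},\qquad1\le l\le K.
	\]
	Then, with probability at least $1-C_1e^{-t}$,
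	\[
	\#\{l:\ip v{\xi_l}>C_1\rho\}\le K/4\qquad\text{for every unit vector }v.
	\]
\end{lemma}
\begin{proof}
	Put $h=2/c_0$, $\beta=t/h$ and $\lambda=(1+10\sqrt h)\rho$. Divide the groups into $32h$ consecutive \emph{runs}, each consisting of between $K/(64h)$ and $K/(16h)$ groups. If $C_1\ge16000h$, this is possible, Lemma~\ref{lem:tail} applies to each run, and each run contains at least $\tau(e^{-t})$ observations. Call a run \emph{bad} if, for some unit vector $v$, at least $1/8$ of its groups satisfy $\ip v{\xi_l}>\lambda$. This is an open condition on the $\xi_l$, so it defines an event.

	\emph{Step 1 (one run).} Fix a run. For $\theta\in\R^d$ let $Z_l(\theta)=\ind_{\{\ip\theta{\xi_l}>\lambda\}}$, and let $S(\theta)$ be the average of $Z_l(\theta)-\E Z_l(\theta)$ over the run. Denote by $\nu_v$ the Gaussian law with mean $v$ and covariance $\beta^{-1}\mathrm{Id}$.

	Let $|v|=1$. If $\ip v{\xi_l}\le\rho$ and $|\xi_l|\le\rho\sqrt t$, then under $\nu_v$ the variable $\ip\theta{\xi_l}$ has mean at most $\rho$ and standard deviation at most $\rho\sqrt h$. Chebyshev's inequality and the assumptions therefore give $\int\E Z_l\,d\nu_v\le3/100$. On the other hand, $\int Z_l\,d\nu_v\ge1/2$ whenever $\ip v{\xi_l}>\lambda$. Hence, if the run is bad, some unit vector $v$ satisfies
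	\[
	\int S\,d\nu_v\ge\frac1{16}-\frac3{100}\ge\frac1{32}.
	\]
	Since $S\le1$, the random set $D=\{\theta:S(\theta)\ge1/64\}$ then has $\nu_v(D)\ge1/64$. Moreover $\int(d\nu_v/d\nu_0)^2d\nu_0=e^\beta$, so the Cauchy--Schwarz inequality gives $\nu_0(D)\ge2^{-12}e^{-\beta}$. By Fubini's theorem and Lemma~\ref{lem:tail}, $\E\nu_0(D)\le2e^{-2\beta}$. Thus the run is bad with probability at most $2^{13}e^{-t/h}$.

	\emph{Step 2 (many runs).} Suppose that $\ip v{\xi_l}>\lambda$ for some unit vector $v$ and more than $K/4$ indices $l$. At most $K/8$ of these indices lie in runs that are not bad. Hence more than $2h$ runs are bad, and we can select $h$ of them, no two adjacent. For a fixed selection, repeated use of the mixing condition bounds the probability that all $h$ runs are bad by $(2^{13}e^{-t/h})^h+he^{-t}=(2^{13h}+h)e^{-t}$. There are at most $2^{32h}$ selections, so the lemma holds for a sufficiently large absolute $C_1$.
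\end{proof}

As in~\cite{LT}, a median of $x_1,\ldots,x_K\in\R$ is any $x$ for which both $\#\{l:x_l\le x\}$ and $\#\{l:x_l\ge x\}$ are at least $K/2$.

\begin{theorem}\label{thm:main}
	There is an absolute constant $C$ such that the following holds. Let $d=1$ and $n=KB$, and let $\hat\mu$ be a median of the means of the $K$ consecutive blocks of size $B$. If $t\ge1$, $K\ge Ct$ and $n\ge CN(t)$, then, with probability at least $1-Ce^{-t}$,
	\[
	|\hat\mu-\mu|\le C\sigma\,\Phi(1/B).
	\]
	On the same event, the bound remains true if fewer than $K/4$ blocks are replaced by arbitrary values.
\end{theorem}
\begin{proof}
	Let $\xi_l$ be the $l$-th block mean minus $\mu$. By Lemma~\ref{lem:block} and Markov's inequality, Lemma~\ref{lem:count} applies with $m=B$ and $\rho=2100\sigma\Phi(1/B)$. On its event, even after the corruption, fewer than $K/2$ block means exceed $\mu+C_1\rho$ and fewer than $K/2$ lie below $\mu-C_1\rho$. Every median therefore lies within $C_1\rho$ of $\mu$.
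\end{proof}

The choice $K=\lceil Ct\rceil$ requires no knowledge of $r$, $\sigma$ or the mixing rate. We next evaluate the theorem for the two rates considered in~\cite[Corollary~2.5]{LT}.

\begin{corollary}\label{cor:specmix}
	Let $a,A>0$ and $0<x\le1$. Below, $c$, $C'$ and the constants implied by $\asymp$ depend only on $a$, $A$ and $r$.
	\begin{enumerate}[(i)]
		\item If $\alpha(k)=\min\{\frac14,Ak^{-a}\}$, then $N(t)\asymp e^{t/a}$ and
		\[
		\Phi(x)\asymp\begin{cases}
			x^{\frac a{a+1}(1-\frac1r)},&a(r-2)<r,\\
			x^{1/2}\log^{\frac12-\frac1r}(e/x),&a(r-2)=r,\\
			x^{1/2},&a(r-2)>r.
		\end{cases}
		\]
		For all $K,B\ge1$, the estimator of Theorem~\ref{thm:main} satisfies
		\[
		\P\bigl(|\hat\mu-\mu|>C\sigma\Phi(1/B)\bigr)\le C'\bigl(e^{-cK}+n^{-a}\bigr).
		\]
		\item If $\alpha(k)=\min\{\frac14,Ae^{-ak}\}$, then $N(t)\asymp t\log(et)$. Moreover, $\Phi(x)\asymp(x\log(e/x))^{1-1/r}$ for $r\le2$, and $\Phi(x)\asymp x^{1/2}$ for $r>2$. The deviation bound of~(i) holds with $e^{-cn/\log(en)}$ in place of $n^{-a}$.
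	\end{enumerate}
\end{corollary}
\begin{proof}
	(i) Here $\tau(u)\asymp u^{-1/a}$ on $(0,1]$, so the term $i=0$ dominates in~\eqref{eq:N}. As long as $2^j\le x^{-a/(a+1)}$,
	\[
	\phi_j(x)\asymp\sqrt x\;2^{j(\frac1r-\frac12+\frac1{2a})},
	\]
	and afterwards $\phi_j(x)\asymp2^{-j(1-1/r)}$. The three cases correspond to $\frac1r-\frac12+\frac1{2a}$ being positive, zero or negative. For the deviation bound, apply Theorem~\ref{thm:main} with $t=\min\{K/C,\,a\log(cn)\}$ and $c$ small. If this $t$ is less than $1$, the bound is trivial for large $C'$.

	(ii) Here $\tau(u)\asymp\log(e/u)$, so every term of~\eqref{eq:N} is of order $t$. We have $\phi_j(x)\asymp\sqrt{(j+1)x}\,2^{j(1/r-1/2)}$ until $2^{-j}\asymp x\log(e/x)$, and $\phi_j(x)\asymp2^{-j(1-1/r)}$ afterwards. This gives the order of $\Phi$. For the deviation bound take $t=\min\{K/C,\,cn/\log(en)\}$.
\end{proof}

\begin{remark}
	Since $b<\frac12$ and $\frac a{a+1}>\frac12\min(a,1)$ for $a\ne1$, we have $b^*>b$ in every case covered by~\eqref{eq:LT}. For instance, when $a=3$ the required block size falls from $\delta^{-4}$ to $\delta^{-8/3}$ if $r=2$, and from $\delta^{-8/3}$ to $\delta^{-2}$ if $r=4$. The exponent $\frac a{a+1}(1-\frac1r)$ is the one that governs Rio's Marcinkiewicz--Zygmund law for the sample mean~\cite{Rio95}.

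	For a \emph{fixed} block size, the orders $n^{-a}$ and $e^{-cn/\log n}$ improve on the orders $n^{-a}\log^an$ and $\kappa^{\sqrt n}$ in~\cite{LT}. We do not claim these two orders as new, since they can also be derived from Rio's Fuk--Nagaev inequality~\cite[Chapter~6]{Rio} and from~\cite[Corollary~12]{MPR}.
\end{remark}

\subsection{The median of clipped means}

Lemma~\ref{lem:count} allows the norm of the error of a group to be $\sqrt t$ times its error in a fixed direction. For a block mean, Lemma~\ref{lem:block} gives the ratio $\sqrt d$. When $d>t$, we therefore combine about $d/t$ blocks in each group. We need the norm of the error to shrink by the square root of this number, while the directional error grows by at most a constant factor. With heavy tails or long-range dependence, a plain average need not achieve this.

\paragraph{The tree.}
Fix integers $B\ge1$ and $J\ge0$. A node of height $0$, or \emph{leaf}, is a block of $B$ consecutive observations. A node of height $j+1$ consists of two nodes of height $j$, its \emph{children}, separated by $2^{\lfloor j/2\rfloor}B$ unused observations. Each group is a node of height $J$, called the \emph{root}. Its length is $m=\ell_JB$, where
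\[
\ell_J=2^J\Bigl(1+\sum_{j=0}^{J-1}2^{\lfloor j/2\rfloor-j-1}\Bigr)\le3\cdot2^J.
\]
We denote the means of its leaves by $Y_1,\ldots,Y_{2^J}$.

\paragraph{The clipped mean.}
Fix $R>0$ and put $R_j=2^{-j/2}R$. For $\theta\in\R^d$ we define vectors $W_I(\theta)$ and $T_I(\theta)$ from the leaves upwards. If $I$ is the $i$-th leaf, let $W_I(\theta)=Y_i-\theta$. If $I$ has children $I'$ and $I''$, let $W_I=(T_{I'}+T_{I''})/2$. In both cases, with $j$ the height of $I$, let
\[
T_I(\theta)=\min\Bigl\{1,\frac{R_j}{|W_I(\theta)|}\Bigr\}\,W_I(\theta)
\]
be the projection of $W_I(\theta)$ onto the ball of radius $R_j$ about the origin. Unfolding the recursion gives
\begin{equation}\label{eq:weights}
	T_I(\theta)=2^{-j}\sum_{\text{leaves }i\text{ of }I}w_{i,I}(\theta)\,(Y_i-\theta),
\end{equation}
where $w_{i,I}(\theta)\in(0,1]$ is the product of the scaling factors on the path from $i$ to $I$.

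A node $I$ of height $j$ is \emph{clipped} at $\theta$ if $|W_I(\theta)|>R_j$. A leaf is \emph{covered} at $\theta$ if it or one of its ancestors is clipped. The point $\theta$ is \emph{admissible} if at most $1/8$ of the leaves are covered at $\theta$. If admissible points exist, we take the lexicographically smallest one, $\theta$, and define the \emph{clipped mean} of the group by
\[
\tilde\mu=\frac{\sum_iw_iY_i}{\sum_iw_i},\qquad w_i=w_{i,\mathrm{root}}(\theta).
\]
Otherwise we use the same formula with all $w_i=1$. Admissibility is a closed condition jointly in the data and $\theta$, and the admissible set is bounded by Lemma~\ref{lem:det}(i) below. So $\tilde\mu$ is well defined and Borel measurable. For $J=0$ it is simply the block mean.

\paragraph{The estimator.}
Given the clipped means $\tilde\mu_1,\ldots,\tilde\mu_K$ of the groups, let $\hat\mu$ be the lexicographically smallest minimizer of the continuous and coercive function
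\[
\Psi(\theta)=\max_{|v|=1}\bigl|\med\bigl(\ip v{\tilde\mu_1},\ldots,\ip v{\tilde\mu_K}\bigr)-\ip v\theta\bigr|,
\]
with the lower median. This way of combining directional medians follows Lugosi and Mendelson~\cite{LM2}.

\begin{theorem}\label{thm:vector}
	There is an absolute constant $C$ such that the following holds. Let $t\ge2$, let $J\ge0$ be the smallest integer with $2^J\ge d/t$, and let $n=K\ell_JB$. Assume that $K\ge Ct$ and $n\ge CN(t)$. If $d>t$, assume also that
	\begin{equation}\label{eq:dini}
		\sum_{i\ge0}\alpha(2^iB)\le10^{-7}.
	\end{equation}
	Let $\gamma\ge21\sigma\Phi(1/B)$ and $R=10^6\gamma\sqrt d$. Then, with probability at least $1-Ce^{-t}$,
	\[
	|\hat\mu-\mu|\le C\gamma.
	\]
	On the same event, the bound remains true if fewer than $K/4$ groups are replaced by arbitrary values.
\end{theorem}

The proof rests on two lemmas about a single group. The first is deterministic.

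\begin{lemma}\label{lem:det}
	For every data set:
	\begin{enumerate}[(i)]
		\item any two admissible points are at distance at most $4R_J$;
		\item if $\mu$ is admissible, then $|\tilde\mu-\mu|\le6R_J$;
		\item $|\ip v{\tilde\mu-\mu}|\le\frac87\,2^{-J}\sum_i|\ip v{Y_i-\mu}|$ for every $v\in\R^d$.
	\end{enumerate}
\end{lemma}
\begin{proof}
	(i) Let $\theta,\theta'$ be admissible and put $D_I=T_I(\theta)-T_I(\theta')+\theta-\theta'$. Projections onto balls are $1$-Lipschitz, hence so is every $T_I$, and $|D_I|\le2|\theta-\theta'|$. If $I$ is clipped at neither point, then $D_I=0$ when $I$ is a leaf, and $D_I=(D_{I'}+D_{I''})/2$ otherwise.

	Expand $D_{\rm root}$ by this rule, stopping at every node that is clipped at $\theta$ or $\theta'$. The total weight of these nodes is the fraction of leaves covered at $\theta$ or $\theta'$, which is at most $1/4$. Hence $|D_{\rm root}|\le\frac12|\theta-\theta'|$. Since $|T_{\rm root}|\le R_J$ everywhere, we get $|\theta-\theta'|\le\frac12|\theta-\theta'|+2R_J$.

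	(ii) and (iii). Uncovered leaves have weight $1$, so $\sum_iw_i\ge\frac782^J$. As $w_i\le1$, this proves~(iii). Together with~\eqref{eq:weights}, it also gives $|\tilde\mu-\theta|\le\frac87R_J$ for the selected admissible point $\theta$. Now~(ii) follows from~(i).
\end{proof}

It remains to study the tree at the single nonrandom point $\theta=\mu$. A second-moment bound would give a constant probability of clipping at each height, which cannot be summed over the heights. Instead, we use the near orthogonality of the two children to show that the variance of the normalized squared norm contracts.

\begin{lemma}\label{lem:prob}
	Under the assumptions of Theorem~\ref{thm:vector}, for each group, $\mu$ is admissible with probability at least $99/100$.
\end{lemma}
\begin{proof}
	For a node $I$ of height $j$, put $U_I=T_I(\mu)/R_j$ and $V_I=W_I(\mu)/R_j$. Then $|U_I|^2=\min\{1,|V_I|^2\}$, and $I$ is clipped exactly when $|V_I|>1$. By~\eqref{eq:weights} and Lemma~\ref{lem:block},
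	\begin{equation}\label{eq:eta}
		\sup_{|v|\le1}\E|\ip v{U_I}|\le\eta_j:=\frac\gamma{R_j}=10^{-6}\sqrt{2^j/d}.
	\end{equation}
	Put $\alpha_j=\alpha(2^{\lfloor j/2\rfloor}B)$ and $\eps_j=\eta_j+8\alpha_j$. Since $t\ge2$, we have $2^J\le d$. Hence, by~\eqref{eq:dini} if $J\ge1$ and trivially if $J=0$,
	\[
	\sum_{j<J}\eps_j\le\frac{10^{-6}}{\sqrt2-1}+16\cdot10^{-7}\le5\cdot10^{-6}.
	\]
	Define $\omega_0=2\cdot10^{-6}$ and $\omega_{j+1}=\frac34\omega_j+4\eps_j$. Then
	\begin{equation}\label{eq:omega}
		\sum_{j\le J}\omega_j\le4\Bigl(\omega_0+4\sum_{j<J}\eps_j\Bigr)\le10^{-4}.
	\end{equation}

	\emph{Step 1 (leaves).} For a leaf, Lemma~\ref{lem:block} gives $\E|V_I|\le\omega_0$. So the leaf is clipped with probability at most $\omega_0$, and $\var(|U_I|^2)\le\E|U_I|^2\le\omega_0$.

	\emph{Step 2 (near orthogonality).} Let $I$ have children $I',I''$ of height $j$. Write $U'=U_{I'}$, $U''=U_{I''}$ and $\zeta=\ip{U'}{U''}$. Then $V_I=(U'+U'')/\sqrt2$, so
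	\begin{equation}\label{eq:energy}
		|V_I|^2=\tfrac12\bigl(|U'|^2+|U''|^2\bigr)+\zeta.
	\end{equation}
	The mixing coefficient between $U'$ and $U''$ is at most $\alpha_j$. Let $U^*$ be a copy of $U''$ independent of $U'$. By~\eqref{eq:eta}, $\E\ip{U'}{U^*}^2\le\E|\ip{U'}{U^*}|\le\eta_j$. We apply~\eqref{eq:cov3} first to $U'$ and $U''$, and then to $U'\otimes U'$ and $U''\otimes U''$, which lie in the unit ball of $\R^d\otimes\R^d$. This gives
	\[
	\E\zeta\le\E\ip{U'}{U^*}+8\alpha_j\le\eps_j,\qquad
	\E\zeta^2\le\E\ip{U'}{U^*}^2+8\alpha_j\le\eps_j.
	\]

	\emph{Step 3 (mean and variance).} By~\eqref{eq:energy} and induction, every node that is not a leaf satisfies $\E|V_I|^2\le\omega_0+\sum_{j<J}\eps_j\le\frac12$.

	Suppose that $\var(|U'|^2)$ and $\var(|U''|^2)$ are at most $\omega_j$. By~\eqref{eq:cov1}, $\cov(|U'|^2,|U''|^2)\le\alpha_j$. The inequality $\var(Z+Z')\le\frac32\var Z+3\var Z'$, applied to~\eqref{eq:energy}, gives
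	\[
	\var(|V_I|^2)\le\tfrac34(\omega_j+\alpha_j)+3\eps_j\le\omega_{j+1}.
	\]
	Since $y\mapsto\min\{1,y\}$ is $1$-Lipschitz, also $\var(|U_I|^2)\le\omega_{j+1}$. By Step~1 and induction, these bounds hold at all heights.

	\emph{Step 4 (conclusion).} By Step~1, Step~3 and Chebyshev's inequality, a node of height $j$ is clipped with probability at most $4\omega_j$. By~\eqref{eq:omega}, each leaf is covered with probability at most $4\cdot10^{-4}$. Markov's inequality shows that more than $1/8$ of the leaves are covered with probability at most $32\cdot10^{-4}<1/100$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:vector}]
	Let $\xi_l=\tilde\mu_l-\mu$, computed from the uncorrupted sample, and let $\rho=6\cdot10^6\gamma$. Lemmas~\ref{lem:det}(iii) and~\ref{lem:block} give $\E|\ip v{\xi_l}|\le\frac87\gamma\le\rho/100$ for every unit vector $v$. Lemmas~\ref{lem:det}(ii) and~\ref{lem:prob} show that, with probability at least $99/100$,
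	\[
	|\xi_l|\le6R_J=\rho\sqrt{d/2^J}\le\rho\sqrt t.
	\]
	So Lemma~\ref{lem:count} applies. On its event, even after the corruption, fewer than $K/2$ groups satisfy $\ip v{\tilde\mu_l-\mu}>C_1\rho$, for every unit vector $v$. Using this for $v$ and $-v$ gives $\Psi(\mu)\le C_1\rho$. Consequently $|\hat\mu-\mu|\le\Psi(\hat\mu)+\Psi(\mu)\le2C_1\rho$.
\end{proof}

Let $L$ be the smallest $B\ge1$ satisfying~\eqref{eq:dini}, with $L=\infty$ if there is none. By Cauchy's condensation test, $L<\infty$ if and only if $\sum_k\alpha(k)/k<\infty$. This holds for every polynomial rate, and even for $\alpha(k)=O(\log^{-1-\eps}k)$ with $\eps>0$.

\begin{corollary}[Minimax upper bound]\label{cor:upper}
	There are absolute constants $C_2,C_3$ such that the following holds. Let $0<p\le1/e$ and $t=\log(C_2/p)$. If $n\ge C_2N(t)$, and either $d\le t$ or $n\ge C_2Ld$, then
	\[
	\delta^*(n,d,p)\le C_3\,\sigma\,\Phi\Bigl(\frac{d+\log(1/p)}n\Bigr).
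	\]
\end{corollary}
\begin{proof}
	Let $C\ge1$ and $J$ be as in Theorem~\ref{thm:vector}, and set $C_2=24C$, $K=\lceil Ct\rceil$ and $B=\lfloor n/(K\ell_J)\rfloor$. Then $t\ge2$ and $K\ell_J\le12C\max\{d,t\}$. If $d\le t$, then $B\ge1$ because $N(t)\ge t/2$. If $d>t$, then $B\ge L$.

	We use the first $K\ell_JB\ge n/2$ observations. Theorem~\ref{thm:vector}, with $\gamma=21\sigma\Phi(1/B)$, applies to them and has failure probability $Ce^{-t}\le p$. Finally, $1/B\le24C(d+t)/n$, and the claim follows from the monotonicity of $\Phi$ and $\Phi(\lambda x)\le\sqrt\lambda\,\Phi(x)$ for $\lambda\ge1$.
\end{proof}

\begin{remark}
	If $d\le t$, the estimator uses plain block means and $R$ plays no role. If $d>t$, it takes $\gamma$, that is, the target tolerance, as an input. The absolute constants produced by our proofs are very large, and we make no claim of computational efficiency for vectors.
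\end{remark}

\section{Minimax lower bounds}\label{sec:lower}

We now show that no estimator improves on the function $\Phi$. The examples in this section and the next are identically distributed, which is the hypothesis of~\cite{LT}, but they are in general not stationary. Each extends to an infinite sequence with the same mixing rate by concatenating independent copies. We begin with a version of Fano's argument that captures the dimension and the confidence together; $\KL$ denotes the Kullback--Leibler divergence.

\begin{lemma}\label{lem:fano}
	Let $t\ge1$ and $\Delta>0$. Suppose that for every $\theta\in\R^d$ with $|\theta|\le1$ there is a law $P_\theta\in\PP_{n,d}$ with mean $\Delta\theta$, and that
	\[
	\KL(P_\theta\,\|\,P_{\theta'})\le\tfrac12(d+t)\,|\theta-\theta'|^2.
	\]
	Then $\delta^*(n,d,e^{-t})\ge\Delta/24$.
\end{lemma}
\begin{proof}
	By a volume comparison, the ball of radius $1/3$ contains a set $\Theta$ of at least $4^d$ points at mutual distances at least $1/12$. Suppose that some estimator achieves an error $\delta<\Delta/24$. The events $A_\theta=\{|\hat\mu-\Delta\theta|\le\delta\}$, $\theta\in\Theta$, are then disjoint, and $P_\theta(A_\theta)\ge1-e^{-t}$.

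	Fix $\theta'\in\Theta$. Since $4^d-1\ge e^d$, there is $\theta\in\Theta\setminus\{\theta'\}$ with $P_{\theta'}(A_\theta)\le e^{-d-t}$. The data processing inequality and $d+t\ge2$ give
	\[
	\KL(P_\theta\,\|\,P_{\theta'})\ge(1-e^{-1})(d+t)-\log2\ge\tfrac14(d+t).
	\]
	But $|\theta-\theta'|\le2/3$, so the assumption bounds this divergence by $\frac29(d+t)$, a contradiction.
\end{proof}

\begin{theorem}\label{thm:lower}
	There is $c_r>0$, depending only on $r$, such that for every mixing rate and all $n,d\ge1$ and $t\ge1$,
	\[
	\delta^*(n,d,e^{-t})\ge c_r\,\sigma\,\Phi\Bigl(\frac{d+t}n\Bigr).
	\]
\end{theorem}
\begin{proof}
	\emph{Step 1 (construction).} Put $x=(d+t)/n$. Choose finitely supported nonnegative sequences $(y_j)_{j\ge0}$ and $(z_j)_{j\ge0}$ with
	\[
	\|y\|_{\ell^r}\le1,\qquad\|z\|_{\ell^2}\le1,\qquad\sum_jy_jz_j\phi_j(x)\ge\tfrac12\Phi(x).
	\]
	For $r\le2$ a single index suffices. For $r>2$ we use the equality case of H\"older's inequality, since $\frac1r+\frac12+\frac1s=1$. Let $h_j=z_j\min\{1,\sqrt{2^j\tau_jx}\}$.

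	For each $j$ in the support of $y$, cut $\{1,\ldots,n\}$ into $\lceil n/\tau_j\rceil$ intervals of length at most $\tau_j$. To each of these intervals attach a Bernoulli variable $\chi$ with parameter $2^{-j-1}$ and a standard Gaussian vector $G$, all independent. For every $i$ in the interval put
	\[
	\xi_i^{(j)}=2^{j/r}y_j\,\chi\,(G+h_j\theta).
	\]
	Let $P_\theta$ be the law of the sequence $X_i=\kappa\sigma\sum_j\xi_i^{(j)}$, where $\kappa>0$ is chosen in Step~2. These vectors are identically distributed with mean $\Delta\theta$, where
	\[
	\Delta=\tfrac12\kappa\sigma\sum_jy_jz_j\phi_j(x)\ge\tfrac14\kappa\sigma\Phi(x).
	\]

	\emph{Step 2 (moments).} Fix $i$ and a unit vector $v$. Let $M$ count the indices $j$ whose Bernoulli variable at position $i$ equals one, and let $M_j$ be the same count with $j$ omitted. Then
	\[
	\Bigl|\sum_j\ip v{\xi_i^{(j)}}\Bigr|^r\le\sum_j(1+M_j)^{r-1}\bigl|\ip v{\xi_i^{(j)}}\bigr|^r.
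	\]
	Since $M_j\le M$ and $M_j$ is independent of $\xi_i^{(j)}$, the expectation of the right-hand side is at most $\E(1+M)^{r-1}\,\E(1+|g|)^r\sum_jy_j^r$, with $g$ standard normal. As $\E e^M\le e^{e-1}$, this is bounded in terms of $r$ alone. Centering at most doubles an $L^r$ norm, so the moment condition holds for some $\kappa$ depending only on $r$.

	\emph{Step 3 (mixing).} Fix $i$ and $k$. For each $j$, at most one interval meets both $\{1,\ldots,i\}$ and $\{i+k,\ldots,n\}$. Such an interval requires $\tau_j>k$, that is, $2^{-j}<\alpha(k)$. Let $\eta$ be the collection of the values of the $\xi^{(j)}$ on these intervals. Then
	\[
	\P(\eta\ne0)\le\sum_{j:\,2^{-j}<\alpha(k)}2^{-j-1}\le\alpha(k).
	\]
	Given $\eta$, the two parts of the sequence are independent. So for an event $A$ of the first part and an event $A'$ of the second, $\P(A\cap A')-\P(A)\P(A')=\cov(f_1(\eta),f_2(\eta))$ with functions $f_1,f_2$ taking values in $[0,1]$. For $l=1,2$ we have $\var f_l(\eta)\le\E(f_l(\eta)-f_l(0))^2\le\alpha(k)$. Hence $\alpha^X(k)\le\alpha(k)$.

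	\emph{Step 4 (information).} The sample is a fixed function of the independent pairs $(\chi,\chi(G+h_j\theta))$. Therefore
	\[
	\KL(P_\theta\,\|\,P_{\theta'})\le\frac{|\theta-\theta'|^2}2\sum_j\Bigl(\frac n{\tau_j}+1\Bigr)2^{-j-1}h_j^2
	\le\frac{|\theta-\theta'|^2}2\sum_jz_j^2\,\frac{nx+1}2\le\frac{d+t}2\,|\theta-\theta'|^2.
	\]
	Lemma~\ref{lem:fano} completes the proof.
\end{proof}

Corollary~\ref{cor:upper} and Theorem~\ref{thm:lower} together prove~\eqref{eq:minimax}. In particular, the logarithms in the expressions for $\Phi$ in Corollary~\ref{cor:specmix} are unavoidable. A simple example shows that the confidence must also be restricted.

\begin{proposition}\label{prop:range}
	If $0<2p\le\alpha(n)$, then $\delta^*(n,d,p)\ge\sigma p^{-1/r}/11$.
\end{proposition}
\begin{proof}
	Take $u\in\R^d$ with $|u|=\frac\sigma2(2p)^{-1/r}$, and let $X_1=\cdots=X_n=\chi u$, where $\chi$ is Bernoulli with parameter $2p$. Its mixing coefficients are at most $2p$ for $k<n$ and vanish for $k\ge n$, so this law belongs to $\PP_{n,d}$. So does the deterministic sequence $(u,\ldots,u)$. Under both laws the sample $(u,\ldots,u)$ has probability greater than $p$. On this sample, an estimator achieving the error $\delta$ must be within $\delta$ of both means, $2pu$ and $u$. Hence $2\delta\ge(1-2p)|u|\ge\frac34|u|$.
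\end{proof}

\begin{remark}
	Under polynomial mixing, the condition $n\ge C_2N(t)$ of Corollary~\ref{cor:upper} holds for $p\ge C'n^{-a}$, while Proposition~\ref{prop:range} rules out accurate estimation for $p\le cn^{-a}$. In the setting of~\cite[Theorem~2.4]{LT}, both the accuracy and the range of confidence levels are therefore optimal up to constants. Under geometric mixing our upper bound covers $\log(1/p)\le cn/\log n$, and we do not examine here whether this range can be enlarged.
\end{remark}

\section{Slow mixing and the cost of dimension}\label{sec:slow}

It remains to show that the condition $\sum_k\alpha(k)/k<\infty$ cannot be relaxed. It has the same form as Ibragimov's condition $\sum_j\rho(2^j)<\infty$ on maximal correlations in the central limit theorem~\cite{Ibr}, whose sharpness was studied by Bradley~\cite{Bra}. The connection is that, for Gaussian sequences, a bound on the maximal correlation is not affected by adding independent coordinates. We use the theorem of Kolmogorov and Rozanov~\cite{KR}: for two jointly Gaussian vectors, the largest correlation between square-integrable functions of them equals the largest correlation between linear functions.

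\begin{theorem}\label{thm:slow}
	There is $c_r>0$, depending only on $r$, such that for every mixing rate and all $n,d\ge1$ and $t\ge1$,
	\[
	\delta^*(n,d,e^{-t})\ge c_r\,\sigma\sqrt{\frac{d+t}n}\;\exp\Bigl(\frac1{16}\sum_{1\le j\le\log_2n}\alpha(2^j)\Bigr).
	\]
\end{theorem}
\begin{proof}
	\emph{Step 1 (construction).} Choose the integer $H$ with $n\le2^H<2n$. We construct $2^H$ observations and keep the first $n$. Let $E_j$ be the orthogonal projection of $\R^{2^H}$ that averages over the dyadic intervals of length $2^j$. Put $\lambda_{-1}=0$ and
	\[
	\lambda_j=\prod_{i=1}^j\Bigl(1+\frac{\alpha(2^i)}7\Bigr)\quad(j\ge0),\qquad\Gamma=\sum_{j=0}^H(\lambda_j-\lambda_{j-1})E_j.
	\]
	Then $\Gamma\ge\mathrm{Id}$, and $\lambda_{j+1}\le\frac{29}{28}\lambda_j$ for $j\ge0$. All diagonal entries of $\Gamma$ are equal, and they are at most $\sum_j\lambda_j2^{-j}\le3$.

	Let the $d$ coordinate sequences of $(\eta_i)_{i\le2^H}$ be independent centered Gaussian vectors with covariance $\Gamma$, and put $X_i=\Delta\theta+\kappa\sigma\eta_i$, with $\Delta$ chosen in Step~3. These vectors are identically distributed, and the moment condition holds for some $\kappa>0$ depending only on $r$.

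	\emph{Step 2 (mixing).} Fix $i$ and $k$. Let $I_j$ be the dyadic interval of length $2^j$ containing $i$, and let $I_j'=I_{j+1}\setminus I_j$. For $f\in\R^{2^H}$ write $f(D)=\sum_{l\in D}f_l$ and $\|f\|_\Gamma^2=\ip f{\Gamma f}$, and put
	\[
	F_j=\sqrt{\lambda_j2^{-j}}\,|f(I_j)|\quad(0\le j\le H),\qquad F_j'=\sqrt{\lambda_j2^{-j}}\,|f(I_j')|\quad(0\le j<H).
	\]
	The dyadic intervals $I_0,I_0',\ldots,I_{H-1}'$ are disjoint. By the Cauchy--Schwarz inequality, $|E_jf|^2$ is at least the sum of $f(D)^2/|D|$ over those intervals $D$ in this list with $|D|\ge2^j$. Multiplying by $\lambda_j-\lambda_{j-1}$ and summing over $j$ gives
	\[
	F_0^2+\|F'\|_{\ell^2}^2\le\|f\|_\Gamma^2.
	\]
	Also $F_{j+1}\le\frac34(F_j+F_j')$, because $\sqrt{29/56}\le\frac34$. Hence $\|F\|_{\ell^2}\le F_0+\frac34(\|F\|_{\ell^2}+\|F'\|_{\ell^2})$, and so
	\begin{equation}\label{eq:hardy}
		\|F\|_{\ell^2}\le4F_0+3\|F'\|_{\ell^2}\le5\|f\|_\Gamma.
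	\end{equation}

	Now let $f$ be supported on $\{1,\ldots,i\}$ and $g$ on $\{i+k,\ldots,2^H\}$. A dyadic interval meeting both supports is one of the $I_j$ with $2^j>k$, and for such $j$ we have $\lambda_j-\lambda_{j-1}\le\lambda_j\alpha(k)/7$. By~\eqref{eq:hardy}, applied to $f$ and to $g$,
	\[
	|\ip f{\Gamma g}|\le\frac{\alpha(k)}7\sum_j\lambda_j2^{-j}|f(I_j)g(I_j)|\le\frac{25}7\,\alpha(k)\,\|f\|_\Gamma\|g\|_\Gamma.
	\]
	Summing over the $d$ independent coordinates and using the Cauchy--Schwarz inequality, we see that linear functions of $(X_l)_{l\le i}$ and of $(X_l)_{l\ge i+k}$ have correlation at most $4\alpha(k)$ in absolute value. By the Kolmogorov--Rozanov theorem the same holds for indicators. Their variances are at most $1/4$, so $\alpha^X(k)\le\alpha(k)$.

	\emph{Step 3 (information).} The constant vector is an eigenvector of $\Gamma$ with eigenvalue $\lambda_H$. The laws $P_\theta$ of the first $n$ observations therefore satisfy
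	\[
	\KL(P_\theta\,\|\,P_{\theta'})\le\frac{2^H\Delta^2|\theta-\theta'|^2}{2\kappa^2\sigma^2\lambda_H}.
	\]
	So Lemma~\ref{lem:fano} applies with $\Delta=\kappa\sigma\sqrt{\lambda_H(d+t)/2^H}$. Finally, $2^H<2n$ and $\log\lambda_H\ge\frac18\sum_{j=1}^H\alpha(2^j)$.
\end{proof}

\begin{corollary}\label{cor:iff}
	Fix $\delta>0$ and $0<p\le1/e$, and let $n^*(d)=\inf\{n:\delta^*(n,d,p)\le\delta\}$. Then
	\[
	n^*(d)=O(d)\quad\Longleftrightarrow\quad\sum_{k\ge1}\frac{\alpha(k)}k<\infty.
	\]
	If the series diverges, then $n^*(d)/d\to\infty$.
\end{corollary}
\begin{proof}
	If the series converges, then $L<\infty$. For a sufficiently large integer $M$, independent of $d$, Corollary~\ref{cor:upper} applies with $n=Md$ and gives $\delta^*(n,d,p)\le C_3\sigma\Phi((1+\log(1/p))/M)\le\delta$.

	In general, whenever $n^*(d)$ is finite, Theorem~\ref{thm:slow} gives
	\[
	\frac{n^*(d)}d\ge\Bigl(\frac{c_r\sigma}\delta\Bigr)^2\exp\Bigl(\frac18\sum_{1\le j\le\log_2n^*(d)}\alpha(2^j)\Bigr).
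	\]
	In particular $n^*(d)\to\infty$. If $\sum_k\alpha(k)/k$ diverges, then so does $\sum_j\alpha(2^j)$, and the right-hand side tends to infinity.
\end{proof}

\section*{Declaration of AI use}

This paper, including its proofs, was written by Claude (Anthropic). The proofs have not been checked in a proof assistant.

\end{document}
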